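# An Area Law for Data Sketching in Varying Coefficient Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A varying coefficient regression can be fitted to $M$ random linear combinations of its $N$ records, and such a sketch is usually credited with an effective sample size of $M$. We determine how far this can be improved when the compression matrix uses the predictors freely, carries at most $B$ nats of information about the locations, and does not see the responses. We assume uniform locations in $d$ dimensions, bounded predictors independent of the locations, Gaussian errors and periodic Sobolev coefficients of smoothness $\xi$. Effective sample size is defined through the exact minimax risk and viewed as a function of $\kappa=d/(2\xi+d)$. If $B\sim bM\log M$, the limiting effective sample size per row encloses an area of at most $b$ above the level one. Conversely, if $M=o(N)$, every nonincreasing profile within this area is achieved by one multiresolution sketch, followed by conjugate Bayesian inference with a prior tuned to the function class. Hence the rate $M^{-\xi/(2\xi+d)}$ cannot be improved when $B=O(M\log M)$, and can be improved when $B/(M\log M)\to\infty$. For $b>0$ no sketch is asymptotically minimax at two smoothness levels, and we find the exact price of serving a range of them. The lower bound rests on a sharp exponential inequality for projections of independent vectors.

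**Keywords:** Brascamp–Lieb inequality, Effective sample size, Minimax lower bound, Mutual information, Varying coefficient models.

## 1. Introduction

We determine how much a linear sketch of a varying coefficient regression can gain from knowing where the records were observed. The model is

$$y_i=x_i^{\top}w(u_i)+\epsilon_i,\qquad i=1,\dots,N,\tag{1}$$

with locations $u_i\in\mathcal D=[0,1)^d$, predictors $x_i\in\mathbb R^P$ and unknown coefficient functions $w=(w_1,\dots,w_P)^\top$. Guhaniyogi, Baracaldo and Banerjee (2025) multiply the data by an $M\times N$ Gaussian matrix $\Phi$ and fit a Bayesian basis expansion to the result. They state posterior contraction at the rate $M^{-\xi/(2\xi+d)}$ for coefficients of smoothness $\xi$. They call this rate optimal and adaptive, reasoning that compression leaves an effective sample size of $M$, but they give no lower bound.

Two extremes are well understood. For sketches that ignore the design, Pilanci and Wainwright (2016) show that $M$ rows are worth at most a constant multiple of $M$ records in least squares problems. Their condition is that the expected projection onto the row space has norm $O(M/N)$. Exact constants for particular ensembles appear in Dobriban and Liu (2019), Sridhar et al. (2020) and Ahfock et al. (2021). At the other extreme, the sketched kernel estimator of Yang et al. (2017) uses linear functionals of the responses that depend on the whole design. It keeps the full-data rate with about $N^{d/(2\xi+d)}$ rows. These results do not say how much a sketch must know to improve on $M$, or whether one sketch can make the best use of that knowledge for several smoothness levels. The second question matters because a sketch is formed before the analysis, after which the records may be discarded.

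We answer both questions with exact constants, for uniform locations, independent bounded predictors, Gaussian errors and periodic Sobolev classes. Suppose that $\Phi$ does not depend on the responses and carries at most $B\sim bM\log M$ nats about the locations. Put $\kappa=d/(2\xi+d)$. Let $e(\kappa)$ be the lower limit of the effective sample size divided by $M$, and let $\bar e$ be the least nonincreasing majorant of $e$. We prove that

$$\int_0^1\{\bar e(\kappa)-1\}_+\,d\kappa\le b .\tag{2}$$

When $M=o(N)$ there is no other constraint: every nonincreasing profile obeying (2) is achieved. The theorems also cover larger budgets. If the smoothness is known only to lie in $[\xi_1,\xi_2]$, a single sketch can secure exactly the fraction

$$\Big\{1+\log\frac{2\xi_2+d}{2\xi_1+d}\Big\}^{-1}$$

of the gain over $M$ that is available when the smoothness is known.

The main tool is an exponential moment bound for $\|\Pi V\|_F^2$, where $\Pi$ is any orthogonal projection and $V$ has independent, well-spread rows. Sparse Hanson–Wright inequalities (e.g., He et al., 2024) control related quadratic forms up to constants. Here we need both the leading constant and the full range of the exponent. We start from the Gaussian linearization used by Hsu et al. (2012), and then apply the Brascamp–Lieb inequality to reduce every projection to a mean-field problem. The critical exponent agrees to first order with that of the Curie–Weiss–Potts model (Ellis and Wang, 1990).

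Several other ingredients are borrowed. Passing from exponential moments to mutual information follows Russo and Zou (2016) and Xu and Raginsky (2017). The least favorable prior is that of Pinsker (1980). The treatment of predictors uses the equivalence theorem of Kiefer (1974) and the idea of selecting subdata by optimal design (Wang et al., 2019).

A related literature limits the number of bits that can be stored or sent about the responses. It includes exact constants (Zhu and Lafferty, 2018) and costs of adaptation (Szabó and van Zanten, 2020; Cai and Wei, 2022). In our problem the compressed responses are exact real numbers and the analyst knows the entire design. Only the choice of the matrix is limited in information.

Section 2 defines the class of sketches and describes our construction. Section 3 states the results, Section 4 illustrates them, and Section 5 lists what remains open. The longer proofs are in the Appendix.

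## 2. Compressed Varying Coefficient Models with an Information Budget

### 2.1 Model construction

Write $U=(u_i)_{i\le N}$, $X=(x_i)_{i\le N}$ and $y=(y_i)_{i\le N}$. A *sketch* is a random $M\times N$ matrix $\Phi$, possibly with zero rows. It is drawn from a conditional law given $(U,X)$ that does not involve $w$, independently of the errors. Let $\mathcal S(M,B)$ be the class of sketches with

$$I(\Phi;U\mid X)\le B,$$

where $I$ is mutual information in nats.

Gaussian, Hadamard and Clarkson–Woodruff sketches have $B=0$, as does any rule that looks only at the predictors. One may also draw $e^B$ matrices without seeing the locations, inspect the whole design, and keep whichever matrix looks best. The result lies in $\mathcal S(M,B)$, because the chosen index has entropy at most $B$.

Let $\{\phi_k:k\in\mathbb Z^d\}$ be the real trigonometric basis. Thus $\phi_0=1$, and each pair $\pm k$ indexes $\sqrt2\cos(2\pi k^\top u)$ and $\sqrt2\sin(2\pi k^\top u)$. Write $w=\sum_k\gamma_k\phi_k$ with $\gamma_k\in\mathbb R^P$. For a finite index set $\mathcal K$, let $\phi(u)=(\phi_k(u))_{k\in\mathcal K}$, and let $Z$ have rows $\phi(u_i)\otimes x_i$. The compressed Bayesian model of Guhaniyogi et al. (2025), with unit error variance and prior covariance $\Delta$, is

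$$p(\gamma\mid\Phi y,\Phi Z)\ \propto\ N(\Phi y\mid\Phi Z\gamma,\,I)\times N(\gamma\mid0,\Delta).\tag{3}$$

Our upper bounds use (3). Our lower bounds hold for every estimator based on $(\Phi,\Phi y,U,X)$.

Suppose the predictors have compact support $\mathcal X$ spanning $\mathbb R^P$. Let $\Gamma$ minimize $\operatorname{tr}\Gamma^{-1}$ over the convex hull of $\{xx^\top:x\in\mathcal X\}$, and put $\tau=\operatorname{tr}\Gamma^{-1}$. Then $\Gamma$ is the second moment matrix of a law $\pi_*$ on finitely many points of $\mathcal X$, called an A-optimal design. Differentiating $\operatorname{tr}\Gamma^{-1}$ in the direction $xx^\top-\Gamma$ gives Kiefer's condition

$$\|a(x)\|\le1\quad\text{for all }x\in\mathcal X,\qquad a(x):=\tau^{-1/2}\Gamma^{-1}x.\tag{4}$$

### 2.2 A multiresolution sketch and its posterior

The sketch keeps some records intact and pools others over cubes of several sizes. The cubes of *level* $l$ are the $2^{dl}$ dyadic cubes of side $2^{-l}$.

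> **Algorithm 1: Multiresolution sketch.** The inputs are integers $M_0$ and $A_1\ge\dots\ge A_L\ge A_{L+1}=0$.
>
> 1. Split the records into $M_0+A_1$ blocks of equal size, dropping any remainder.
> 2. For each block, draw an independent target $z\sim\pi_*$. Keep the first record whose predictor is nearest to $z$.
> 3. Give each of the first $M_0$ kept records its own row, a coordinate vector.
> 4. Assign the other kept records to levels in order of block number, with $A_l-A_{l+1}$ records at level $l$.
> 5. Group the records of each level by their target and their cube of that level. Each nonempty group contributes its indicator vector, scaled to unit length, as one row.

The rows are orthonormal. A record at level $l$ costs $dl\log2$ nats. To fit coefficients of a given smoothness, we choose a level $l_0$, set aside the rows of levels below $l_0$, and apply (3) to the remaining rows. The posterior is Gaussian, with covariance $S=(Z^\top\Phi^\top\Phi Z+\Delta^{-1})^{-1}$ and mean $SZ^\top\Phi^\top\Phi y$.

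## 3. Effective Sample Size from Data Sketching

### 3.1 Definitions and notation

We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_2^2=\int_{\mathcal D}\|w(u)\|^2du$. The orthogonal projection onto the row space of $\Phi$ is $\Pi$. Limits are taken as $N\to\infty$, possibly along a subsequence. Constants $c,C>0$ do not depend on $N$ or $w$.

Throughout, $\xi>0$ and $\kappa\in(0,1)$ are linked by $\kappa=d/(2\xi+d)$. Fix $Q>0$, put $\langle k\rangle=\max(1,\|k\|)$, and define

$$\mathcal F_\xi=\Big\{w:\sum_k\langle k\rangle^{2\xi}\|\gamma_k\|^2\le Q\Big\},\qquad \mathcal R(\Phi,\kappa)=\inf_{\hat w}\sup_{w\in\mathcal F_\xi}\mathbb E\|\hat w-w\|_2^2 .$$

The infimum is over estimators based on $(\Phi,\Phi y,U,X)$. With $\omega_d$ the volume of the unit ball, Pinsker's risk for $m$ uncompressed records with A-optimal predictors is

$$r_\kappa(m)=\Big(\frac Q\kappa\Big)^{\kappa}\Big\{\frac{\tau\,\omega_d\,\xi}{(\xi+d)\,m}\Big\}^{1-\kappa}.$$

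The *effective sample size* $n_\Phi(\kappa)$ is the solution $m$ of $r_\kappa(m)=\mathcal R(\Phi,\kappa)$.

We also need Pinsker's weights and prior for sample size $m$. Put $\ell_k=\{1-(\langle k\rangle/R)^\xi\}_+$, where $R>1$ is the unique solution of

$$\frac{\tau}{m}\sum_k\langle k\rangle^{\xi}\big(R^\xi-\langle k\rangle^\xi\big)_+=Q,\quad\text{equivalently}\quad\frac\tau m\sum_k\ell_k(1-\ell_k)=QR^{-2\xi}.\tag{5}$$

Let $\mathcal K=\{k:\ell_k>0\}$ and $H=|\mathcal K|$. Comparing sums with integrals gives, as $m\to\infty$,

$$H\asymp R^d\asymp\sum_k\ell_k^2\asymp m^\kappa,\qquad\frac\tau m\sum_k\ell_k\sim r_\kappa(m).$$

Define block-diagonal matrices, with blocks indexed by $k\in\mathcal K$,

$$\Delta=\operatorname{diag}\Big\{\frac{\ell_k}{1-\ell_k}(m\Gamma)^{-1}\Big\},\quad J_0=\operatorname{diag}\{m\Gamma\},\quad S_0=(J_0+\Delta^{-1})^{-1}=\operatorname{diag}\{\ell_k(m\Gamma)^{-1}\}.\tag{6}$$

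Finally, let $V_{\kappa,m}$ be the matrix with rows $\psi(u_i)\otimes a(x_i)$, $i\le N$, where

$$\psi(u)=\Big(\sum_{k\ne0}\ell_k^2\Big)^{-1/2}\big(\ell_k\phi_k(u)\big)_{k\in\mathcal K\setminus\{0\}}.\tag{7}$$

### 3.2 Assumptions and main results

- **(A)** The locations are independent and uniform on $\mathcal D$.
- **(B)** The predictors are i.i.d., independent of the locations, and have compact support $\mathcal X$ spanning $\mathbb R^P$. Their law is fixed.
- **(C)** The errors are i.i.d. $N(0,1)$ and independent of the design.
- **(D)** $M\to\infty$, and there is a reference size $n\to\infty$ with $M/n\to\mu$ and $B/(n\log n)\to b$, where $0<\mu+b<\infty$.
- **(E)** $n=o(N)$ and $\log M/\log n\to\kappa_*\in(0,1]$.

Assumptions (A)–(C) fix a setting in which exact constants can be computed. They allow an intercept and binary predictors. Assumption (D) is a normalization. If $B\sim bM\log M$, take $n=M$ and $\mu=1$. In general, $n=M+B/\log(M+B)$ satisfies (D) along subsequences. Assumption (E) is not needed for the area bound. Note that $\kappa_*=1$ whenever $\mu>0$.

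The *profile* of a sequence of sketches and its envelope are

$$e(\kappa)=\liminf\frac{n_\Phi(\kappa)}{n},\qquad\bar e(\kappa)=\sup_{\kappa\le\kappa'<1}e(\kappa').$$

We begin with the probabilistic inequality.

**Lemma 1.** *Let $V$ have independent rows $v_1,\dots,v_N\in\mathbb R^p$ with $\|v_i\|\le1$, $\mathbb Ev_i=0$ and $\|\mathbb Ev_iv_i^\top\|\le1/K$. Let $\lambda>0$ satisfy $\eta:=4\lambda e^{\lambda+1}/K<1$. Then every nonrandom orthogonal projection $\Pi$ of rank at most $M$ satisfies*

$$\log\mathbb E\exp\big(\lambda\|\Pi V\|_F^2\big)\le M\Big(\frac{\lambda}{1-\eta}+\log4\Big).$$

*Proof.* See Appendix A. ∎

The bound does not involve $N$ or $p$, and it allows $\lambda=(1-o(1))\log K$. To see that it is sharp, let $v_i$ be uniform on the $2K$ signed coordinate vectors of $\mathbb R^K$. For rank $M$, Jensen's inequality shows that the left side is at least $\lambda M$. If $\lambda>\log(2K)$ and $\Pi$ projects onto constant vectors, the event that all rows coincide makes the left side diverge with $N$.

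**Lemma 2.** *Suppose that, conditionally on a random element $W$, the rows of $V$ satisfy the hypotheses of Lemma 1 with a nonrandom $K\ge1$. Let $\Pi$ be a random orthogonal projection of rank at most $M$, and put $\mathcal I=I(\Pi;V\mid W)$. Then*

$$\mathbb E\|\Pi V\|_F^2\le44\,(M+\mathcal I).\tag{8}$$

*For large $K$ there is $\varepsilon_K$, depending only on $K$ and tending to zero, such that*

$$\mathbb E\|\Pi V\|_F^2\le(1+\varepsilon_K)\Big(M+\frac{\mathcal I}{\log K}\Big).\tag{9}$$

*Proof.* The Donsker–Varadhan inequality states that $\int F\,d\pi\le\mathrm{KL}(\pi\|\nu)+\log\int e^Fd\nu$ for bounded $F$. Given $W$, apply it to $F=\lambda\|\Pi V\|_F^2$, with $\pi$ the joint law of $(\Pi,V)$ and $\nu$ the product of its marginals. Using Lemma 1 and averaging over $W$,

$$\mathbb E\|\Pi V\|_F^2\le M\Big(\frac1{1-\eta}+\frac{\log4}{\lambda}\Big)+\frac{\mathcal I}\lambda .$$

For (8), use the hypotheses with $K=1$ and take $\lambda=1/30$, so that $\eta<1/2$. For (9), take $\lambda=\log K-2\log\log K$, so that $\eta\le4e/\log K$. ∎

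The next lemma connects this quantity to estimation.

**Lemma 3.** *Assume (A)–(C) and fix $\kappa\in(0,1)$.*

*(i) If $m\to\infty$ and $\mathbb E\|\Pi V_{\kappa,m}\|_F^2\le m$, then $n_\Phi(\kappa)\le(1+o(1))m$.*

*(ii) If $M\to\infty$, every sketch with $M$ rows has $n_\Phi(\kappa)\le CM^{1/\kappa}$ for large $M$.*

*Proof.* See Appendix B. ∎

**Theorem 4 (Area law).** *Under (A)–(D), every sequence of sketches in $\mathcal S(M,B)$ satisfies*

$$\int_0^1\{\bar e(\kappa)-\mu\}_+\,d\kappa\le b .$$

*Proof.* The full argument is in Appendix C. It has four steps.

*Step 1:* Fix $0=\kappa_0<\kappa_1<\dots<\kappa_h<1$. By Lemma 3, a large effective sample size at $\kappa_j$ forces $\Pi$ to align with features whose resolution is about $n^{\kappa_j}$ cubes.

*Step 2:* By (8), these features can be replaced by martingale differences between the $(j-1)$-th and $j$-th resolutions.

*Step 3:* By (9), each unit of alignment beyond $M$ costs $(\kappa_j-\kappa_{j-1})\log n$ nats of conditional information. The chain rule adds these costs.

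*Step 4:* The resulting sums approximate the integral. ∎

**Theorem 5 (Attainability).** *Assume (A)–(E). Let $f:(0,\kappa_*)\to[\mu,\infty)$ be nonincreasing with $\int_0^{\kappa_*}\{f(\kappa)-\mu\}\,d\kappa\le b$. The inputs of Algorithm 1 can be chosen so that the resulting sketches lie in $\mathcal S(M,B)$ for large $N$ and have the following properties.*

*(i) For each $\kappa<\kappa_*$ with $f(\kappa)>0$, there are choices of $l_0$ and $m$ for which the posterior mean $\hat w$ from (3), with the prior (6), satisfies*

$$\sup_{w\in\mathcal F_\xi}\mathbb E\|\hat w-w\|_2^2\le(1+o(1))\,r_\kappa\big(f(\kappa)n\big).$$

*This posterior contracts in $L_2$ at rate $n^{-\xi/(2\xi+d)}$, uniformly over $\mathcal F_\xi$.*

*(ii) The profile satisfies $e\ge f$ on $(0,\kappa_*)$. Equality holds if $f$ is left-continuous and the integral equals $b$.*

*For $\kappa_*<\kappa<1$, every sequence of sketches with $M$ rows has $e(\kappa)=0$.*

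*Proof.* See Appendix D. ∎

The first consequence settles when the rate stated by Guhaniyogi et al. (2025) can be improved in this setting.

**Corollary 6.** *Assume (A)–(C), $M\to\infty$ and $M=o(N)$. If $B=O(M\log M)$, then for each $\xi$ every sequence in $\mathcal S(M,B)$ has $\mathcal R(\Phi,\kappa)\ge cM^{-2\xi/(2\xi+d)}$ for large $N$. If $B/(M\log M)\to\infty$, one sequence in $\mathcal S(M,B)$ has $\mathcal R(\Phi,\kappa)=o(M^{-2\xi/(2\xi+d)})$ for every $\xi>0$.*

*Proof.* Since $\bar e\ge e(\kappa)$ on $(0,\kappa]$, Theorem 4 gives $e(\kappa)\le\mu+b/\kappa$. This holds along every subsequence, so

$$\limsup n_\Phi(\kappa)/n\le\mu+b/\kappa.\tag{10}$$

For the first claim, enlarge $B$ to $bM\log M$ and take $n=M$. For the second, let $n/M\to\infty$ so slowly that $n=o(N)$, $\log n\sim\log M$ and $n\log n\le B$. Apply Theorem 5 with budget $n\log n$, $\mu=0$ and $f\equiv1$. ∎

**Corollary 7 (Known smoothness).** *Under (A)–(E), for each $\kappa<\kappa_*$,*

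$$\inf_{\Phi\in\mathcal S(M,B)}\mathcal R(\Phi,\kappa)\sim r_\kappa\Big(M+\frac{B}{\kappa\log n}\Big).$$

*Proof.* Combine (10) with Theorem 5 for $f=\mu+(b/\kappa)\mathbf 1_{(0,\kappa]}$. ∎

In particular, take $n=M$ and $b=0$. Choosing the best of $\exp\{o(M\log M)\}$ pre-drawn matrices after seeing the design cannot beat an A-optimal subsample of $M$ records, even in the constant.

**Corollary 8 (Price of adaptation).** *Assume (A)–(E) with $b>0$, and let $0<\kappa_-<\kappa_+<\kappa_*$. The largest $\theta$ for which one sequence in $\mathcal S(M,B)$ has $e(\kappa)\ge\mu+\theta b/\kappa$ for all $\kappa\in[\kappa_-,\kappa_+]$ is*

$$\theta=\frac1{1+\log(\kappa_+/\kappa_-)}.$$

*If the requirement is imposed only at $\kappa_-$ and $\kappa_+$, the largest value is $1/(2-\kappa_-/\kappa_+)<1$. Thus no sequence attains the risk in Corollary 7 at two smoothness levels.*

*Proof.* In the first case, the least nonincreasing function $f\ge\mu$ that meets the requirement is $f(\kappa)=\mu+\theta b\,\mathbf 1\{\kappa\le\kappa_+\}/\max(\kappa,\kappa_-)$. Its area above $\mu$ is $\theta b\{1+\log(\kappa_+/\kappa_-)\}$. In the second case the least such function has two steps, and its area is $\theta b\{1+(\kappa_+-\kappa_-)/\kappa_+\}$. By Theorems 4 and 5, the requirement can be met exactly when the area is at most $b$. ∎

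## 4. Illustration

Consider spatial data, so that $d=2$ and $\kappa=1/(\xi+1)$. Take $M=o(N)$ and $B=M\log M$. Table 1 lists profiles computed from Theorem 5 and the corollaries.

| Use of the location budget | $\xi=1/2$ | $\xi=1$ | $\xi=2$ | $\xi=3$ |
|---|---|---|---|---|
| None (best sketch with $B=0$) | 1 | 1 | 1 | 1 |
| Equal gain at every smoothness | 2 | 2 | 2 | 2 |
| Tuned to $\xi=1$ | 1 | 3 | 3 | 3 |
| Tuned to $\xi=3$ | 1 | 1 | 1 | 5 |
| Corollary 8 for $\xi\in[1,3]$ | 1 | 2.18 | 2.77 | 3.36 |
| Best value for each $\xi$ separately | 2.5 | 3 | 4 | 5 |

*Table 1: Limiting effective sample size per row. No single sketch attains two entries of the last line.*

A sketch that is optimal at $\xi=3$ uses the whole area on $\kappa\le1/4$. By Theorem 4 it gains nothing over $M$ for any rougher class, however it is constructed.

Guhaniyogi et al. (2025) recommend $M\approx10\sqrt N$. With this many rows, an effective sample size of order $N^\alpha$, for $1/2<\alpha<1$, requires a budget of order at least $N^\alpha\log N$. That budget suffices if $\kappa<1/(2\alpha)$, and no budget suffices if $\kappa>1/(2\alpha)$.

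## 5. Summary

Under (A)–(E), the attainable profiles of sketches that do not see the responses are described by one integral inequality and the row limit $\kappa_*$. Rows contribute equally at every smoothness. Information about the locations must be divided among resolutions, which gives an exact price for not knowing the smoothness when the sketch is formed.

We do not treat nonuniform locations, predictors that depend on location, or attainability when $\kappa=\kappa_*$ or $n\asymp N$. The sketch in Theorem 5 serves all smoothness levels at once, but the prior and the level $l_0$ are chosen knowing the function class. The lower bounds allow the estimator this knowledge as well, so the price in Corollary 8 is due to compression alone.

## Appendix A. Proof of Lemma 1

We use two published inequalities for standard Gaussian vectors $G\in\mathbb R^D$ and $g\in\mathbb R^p$.

*Geometric Brascamp–Lieb inequality* (Ball, 1989; Barthe, 1998; Bennett et al., 2008), in Gaussian form. Let linear maps $T_i:\mathbb R^D\to\mathbb R^p$ and numbers $c_i>0$ satisfy $T_iT_i^\top=I_p$ and $\sum_ic_iT_i^\top T_i=I_D$. For measurable $F_i\ge0$,

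$$\mathbb E\prod_iF_i(T_iG)\le\prod_i\big\{\mathbb EF_i(g)^{1/c_i}\big\}^{c_i}.\tag{11}$$

*Dual form of Talagrand's transportation inequality* (Talagrand, 1996; Bobkov and Götze, 1999). For Lipschitz $\Psi:\mathbb R^p\to\mathbb R$,

$$\mathbb E\exp\Big[\inf_{g'}\big\{\Psi(g')+\tfrac12\|g-g'\|^2\big\}\Big]\le\exp\{\mathbb E\Psi(g)\}.\tag{12}$$

**Reduction to one vector.** We may assume that $\Pi$ has rank $M$. Write $\Pi=O^\top O$ with $OO^\top=I_M$. Write the $i$-th column of $O$ as $\sqrt{c_i}\,o_i$ with $\|o_i\|=1$, omitting zero columns. Then $0<c_i\le1$, $\sum_ic_io_io_i^\top=I_M$ and $\sum_ic_i=M$.

Let $G$ be an independent $M\times p$ standard Gaussian matrix. Then

$$\mathbb Ee^{\lambda\|\Pi V\|_F^2}=\mathbb Ee^{\sqrt{2\lambda}\operatorname{tr}(G^\top OV)}=\mathbb E\prod_iF_i(G^\top o_i),\qquad F_i(g)=\mathbb E_{v_i}e^{\sqrt{2\lambda c_i}\,g^\top v_i}.$$

The maps $G\mapsto G^\top o_i$ satisfy the conditions of (11). It therefore suffices to prove the following. Let $\nu$ be the law of one row, let $q\ge1$ be real, and put

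$$Y_g(v)=\sqrt{2\lambda/q}\;g^\top v,\qquad F(g)=\int e^{Y_g}d\nu .$$

Then

$$\mathbb EF(g)^q\le4e^{\lambda/(1-\eta)}.\tag{13}$$

Put $t=e^{\lambda+1}$. For each $g$, define $\mathcal A=\{v:e^{Y_g(v)}>tF\}$ and $\rho=F^{-1}\int_{\mathcal A}e^{Y_g}d\nu$. We split according to the size of $\rho$.

**The case $\rho\ge1/(2q)$.** We have $\nu(\mathcal A)\le\rho/t$. Hölder's inequality gives $(\rho F)^q\le(\rho/t)^{q-1}\int e^{qY_g}d\nu$, that is,

$$\rho F^q\le t^{1-q}\int e^{qY_g}d\nu .$$

Since $\|v\|\le1$, the last integral has expectation at most $e^{\lambda q}$. Hence

$$\mathbb E\big[F^q\mathbf 1\{\rho\ge1/(2q)\}\big]\le2q\,t^{1-q}e^{\lambda q}=2qe^{1-q}e^\lambda\le2e^\lambda.\tag{14}$$

**The case $\rho<1/(2q)$.** Let $\pi$ be the law with $\nu$-density $\varrho=e^{Y_g}\mathbf 1_{\mathcal A^c}/\{(1-\rho)F\}$, so that $\varrho\le2t$. Put $\mathcal H=\mathrm{KL}(\pi\|\nu)$ and $z=\sqrt{2\lambda q}\int v\,d\pi$. By the definition of $\varrho$,

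$$q\log\{(1-\rho)F\}=g^\top z-q\mathcal H .$$

The function $s\log s-s+1$ has second derivative at least $1/(2t)$ on $(0,2t]$. Therefore $\int(\varrho-1)^2d\nu\le4t\mathcal H$. Since $\int v\,d\nu=0$, the Cauchy–Schwarz inequality in each direction gives

$$\tfrac12\|z\|^2=\lambda q\Big\|\int v(\varrho-1)\,d\nu\Big\|^2\le\frac{\lambda q}{K}\int(\varrho-1)^2d\nu\le\eta q\mathcal H .$$

Define the Lipschitz function $\Psi(g')=(1-\eta)q\log\int e^{Y_{g'}/(1-\eta)}d\nu$. The Donsker–Varadhan inequality gives $g'^\top z-(1-\eta)q\mathcal H\le\Psi(g')$. Thus, for every $g'$,

$$g^\top z-q\mathcal H\le g'^\top z+\tfrac12\|g-g'\|^2+\tfrac12\|z\|^2-q\mathcal H\le\Psi(g')+\tfrac12\|g-g'\|^2 .$$

Jensen's inequality gives $\mathbb E\Psi(g)\le\lambda/(1-\eta)$. Also $(1-\rho)^q\ge1-q\rho>1/2$. So (12) yields

$$\mathbb E\big[F^q\mathbf 1\{\rho<1/(2q)\}\big]\le2e^{\lambda/(1-\eta)}.$$

Adding (14) proves (13). ∎

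## Appendix B. Proof of Lemma 3

In this section $Z$ and the matrices in (6) are indexed by $\mathcal K\setminus\{0\}$. Fix $\delta\in(0,1)$. Give these coefficients the prior $N(0,(1-\delta)\Delta)$, and set the others to zero.

**The prior is nearly supported on $\mathcal F_\xi$.** The variable $T=\sum_k\langle k\rangle^{2\xi}\|\gamma_k\|^2$ is a weighted sum of independent $\chi_1^2$ variables. By (5), the weights sum to at most $(1-\delta)Q$, and each is at most $CR^{2\xi}/m\le C/H$. A Chernoff bound gives $\mathbb P(T>Q)\le e^{-cH}$, and clearly $\mathbb ET^2\le C$.

We may restrict attention to estimators with $\|\hat w\|_2^2\le Q$, since projection onto this ball does not increase the loss on $\mathcal F_\xi$. On $\{T>Q\}$ their loss is at most $4T$. By the Cauchy–Schwarz inequality,

$$\mathcal R(\Phi,\kappa)\ge\text{Bayes risk}-Ce^{-cH/2}.\tag{15}$$

Given $(\Phi,U,X)$, observing $\Phi y$ is equivalent to observing $\Pi y$. This is a Gaussian linear model with information matrix $J=Z^\top\Pi Z$. Hence

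$$\text{Bayes risk}=\mathbb E\operatorname{tr}\{J+\Delta^{-1}/(1-\delta)\}^{-1}\ge(1-\delta)\,\mathbb E\operatorname{tr}(J+\Delta^{-1})^{-1}.\tag{16}$$

**Part (i).** The trace of the inverse is convex on positive definite matrices. Its tangent at $J_0+\Delta^{-1}$ gives

$$\operatorname{tr}(J+\Delta^{-1})^{-1}\ge\operatorname{tr}S_0-\operatorname{tr}\{S_0(J-J_0)S_0\}=\operatorname{tr}S_0-\frac{\tau\sum_{k\ne0}\ell_k^2}{m^2}\big(\|\Pi V_{\kappa,m}\|_F^2-m\big).$$

By hypothesis, the expectation of the right side is at least $\operatorname{tr}S_0\sim r_\kappa(m)$. Insert this in (15) and (16), and then let $\delta\downarrow0$. We obtain $\mathcal R(\Phi,\kappa)\ge(1-o(1))r_\kappa(m)$, which is the claim.

**Part (ii).** Take $\delta=1/2$. Choose $m\asymp M^{1/\kappa}$ so that at least $2M$ indices $k\ne0$ have $\ell_k\ge1/2$. Then $\Delta$ has at least $2M$ eigenvalues above $c/m$. The matrix $(J+\Delta^{-1})^{-1}$ differs from $\Delta$ by a matrix of rank at most $M$, so it has at least $M$ eigenvalues above $c/m$. Now (15) and (16) give $\mathcal R(\Phi,\kappa)\ge cM^{-(1-\kappa)/\kappa}$, which is the claim. ∎

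## Appendix C. Proof of Theorem 4

Fix $0=\kappa_0<\kappa_1<\dots<\kappa_h<1$ and numbers $0<e_j<e(\kappa_j)$. We first prove that

$$\sum_{j=1}^h(\kappa_j-\kappa_{j-1})(e_j-\mu)\le b.\tag{17}$$

**Step 1.** Let $\psi_j$ and $V_j$ be defined by (7), with $\kappa=\kappa_j$ and $m=e_jn$. For all large $N$,

$$\mathbb E\|\Pi V_j\|_F^2>e_jn.\tag{18}$$

Otherwise Lemma 3(i), applied along a subsequence, would give $e(\kappa_j)\le e_j$.

Pairing sines with cosines and using orthonormality, we have

$$\|\psi_j(u)\|=1,\quad\int\psi_j=0,\quad\Big\|\int\psi_j\psi_j^\top\Big\|\le Cn^{-\kappa_j},\quad\|\psi_j(u)-\psi_j(u')\|\le Cn^{\kappa_j/d}\|u-u'\|.$$

**Step 2.** For $j\ge1$, partition $\mathcal D$ into $D_j\asymp n^{\kappa_j}(\log n)^d$ equal dyadic cubes, and let $D_0=1$. These partitions are nested for large $N$. Let $E_j$ be the operator that averages a function over the cubes of the $j$-th partition. Let $U_j$ record which of these cubes contains each of $u_1,\dots,u_N$. Put

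$$\tilde\psi_j=E_j\psi_j-E_{j-1}\psi_j,$$

and let $\tilde V_j$ have rows $\tilde\psi_j(u_i)\otimes a(x_i)$.

The Lipschitz bound gives $\|\psi_j-E_j\psi_j\|\le C/\log n$ everywhere. Each cube of the $(j-1)$-th partition has volume $1/D_{j-1}$, so, again everywhere,

$$\|E_{j-1}\psi_j\|^2\le\|E_{j-1}(\psi_j\psi_j^\top)\|\le CD_{j-1}n^{-\kappa_j}=:1/K_j.\tag{19}$$

Here $\log K_j\sim(\kappa_j-\kappa_{j-1})\log n$. Hence $\psi_j-\tilde\psi_j$ has norm at most $C/\log n$ everywhere, and its integral is zero. By (4), we may apply (8) to a multiple of $V_j-\tilde V_j$, with $W=X$. This gives

$$\mathbb E\|\Pi(V_j-\tilde V_j)\|_F^2\le\frac{C(M+B)}{(\log n)^2}=o(n).\tag{20}$$

**Step 3.** Given $W=(X,U_{j-1})$, the locations are independent and uniform on their cubes. The rows of $\tilde V_j$ are then independent and centered, with norm at most $1+C/\log n$. Averaging and centering do not increase second moments, so by (19) their second moment matrices have norm at most $1/K_j$.

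The matrix $\tilde V_j$ is a function of $(X,U_j)$. By data processing,

$$I(\Pi;\tilde V_j\mid W)\le B_j:=I(\Phi;U_j\mid X,U_{j-1}).$$

Since $U_{j-1}$ is a function of $U_j$, the chain rule gives $\sum_jB_j=I(\Phi;U_h\mid X)\le B$.

Apply (9) to $\tilde V_j/(1+C/\log n)$. Combining the result with (18), (20) and the triangle inequality,

$$e_jn\le M+\frac{B_j}{(\kappa_j-\kappa_{j-1})\log n}+o(n).$$

Multiply by $(\kappa_j-\kappa_{j-1})/n$, sum over $j$, and let $N\to\infty$. This proves (17).

**Step 4.** Take finitely many pairs $(\kappa_j,e_j)$ with $\mu<e_j<e(\kappa_j)$. Put $\chi(t)=\max\{e_j-\mu:\kappa_j\ge t\}$, with $\max\emptyset=0$. Deleting a pair that another pair dominates in both coordinates does not change $\chi$. The remaining pairs can be ordered with $\kappa_j$ increasing and $e_j$ decreasing, and then $\int_0^1\chi$ is the left side of (17). So $\int_0^1\chi\le b$.

Now take $0=t_0<t_1<\dots<t_h<1$ and numbers $\mu<e_j<\bar e(t_j)$. Choose $\kappa_j\ge t_j$ with $e(\kappa_j)>e_j$. The corresponding $\chi$ is at least $e_j-\mu$ on $(t_{j-1},t_j]$, so $\sum_j(t_j-t_{j-1})(e_j-\mu)\le b$. Because $\bar e$ is nonincreasing, the supremum of these sums is $\int_0^1(\bar e-\mu)_+$. ∎

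## Appendix D. Proof of Theorem 5

**Tuning.** Let $s$ be the number of support points of $\pi_*$. Let $L$ be the largest integer with $2^{dL}\le\min(M,n^{\kappa_*})/\log n$. Put

$$M_0=M-s2^{dL+1},\qquad\delta=(\log n)^{-1/2},\qquad t_l=(1-\delta)\frac{dl\log2}{\log n}.$$

Then $M_0\sim M$, $t_L<\kappa_*$ and $t_L\to\kappa_*$. Let $\beta=\min\{1,B/(bn\log n)\}$, with $\beta=1$ if $b=0$, so that $\beta\to1$. For $1\le l\le L$, set

$$A_l=\Big\lfloor\min\big\{(1-\delta)\beta n\,(f(t_l)-\mu),\ \sqrt{nN}\big\}\Big\rfloor .$$

The number of rows is at most $M_0+s\sum_{l\le L}2^{dl}\le M$. The matrix is determined by $X$, the targets, and the cube labels of the pooled records. The targets are independent of the design. So $I(\Phi;U\mid X)$ is at most the entropy of the labels, which is at most

$$d\log2\sum_ll(A_l-A_{l+1})=d\log2\sum_lA_l\le\beta n\log n\sum_l(t_l-t_{l-1})(f(t_l)-\mu)\le\beta bn\log n\le B .$$

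The second inequality uses that $f$ is nonincreasing. Thus $\Phi\in\mathcal S(M,B)$.

Since $M_0+A_1=o(N)$, the block size tends to infinity. Reindex the kept records and write $z_i$ for their targets. The triples $(u_i,x_i,z_i)$ are i.i.d., with $u_i$ uniform and independent of $(x_i,z_i)$. Each target lies in the compact support $\mathcal X$, so $\mathbb E\|x_i-z_i\|^2\to0$ and $\mathbb Ex_ix_i^\top\to\Gamma$.

**The rows used at smoothness $\xi$.** Fix $\kappa<\kappa_*$ with $f(\kappa)>0$. Let $l_0$ be the largest $l$ with $t_l\le\kappa$. For large $N$, we have $l_0<L$ and $t_{l_0}\ge\kappa/2$. The intact records and those of level at least $l_0$ number $m=M_0+A_{l_0}$, and

$$(f(\kappa)-o(1))\,n\le m\le Cn .$$

Use the prior (6) for this $m$. Since $t_{l_0+1}>\kappa$, we have $2^{d(l_0+1)}>n^\kappa e^{\kappa\sqrt{\log n}}$. Therefore $R2^{-l_0}\to0$. From now on, $y$, $Z$ and $\Pi=\Phi^\top\Phi$ refer to these $m$ records and their rows.

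**The information matrix.** Define $\tilde Z$ by replacing the row of each pooled record with $\bar\phi(u_i)\otimes z_i$, where $\bar\phi$ is the average of $\phi$ over that record's cube. These rows are constant within groups, so $\Pi\tilde Z=\tilde Z$ and $\|(I-\Pi)Z\|\le\|Z-\tilde Z\|$.

For a unit vector $\gamma$, the function $w_\gamma=\sum_{k\in\mathcal K}\gamma_k\phi_k$ has a gradient of $L_2$ norm at most $2\pi R$. The Poincaré inequality on cubes therefore gives, for each pooled record,

$$\mathbb E\{x_i^\top w_\gamma(u_i)-z_i^\top\bar w_\gamma(u_i)\}^2\le2\,\mathbb E\|x_i-z_i\|^2+C(R2^{-l_0})^2=o(1).$$

Thus $\|\mathbb E(Z-\tilde Z)^\top(Z-\tilde Z)\|=o(m)$. Also $\|\mathbb EZ^\top Z-J_0\|=o(m)$.

We use the matrix Bernstein inequality (Tropp, 2012). If $Y_i$ are independent, centered, symmetric $p\times p$ matrices with $\|Y_i\|\le a$ and $\|\sum_i\mathbb EY_i^2\|\le v$, then

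$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$

Apply it to the centered outer products of the rows of $Z$, and of $Z-\tilde Z$. Take $p=PH$, $a=CH$, $v=CmH$ and $t=m/\log n$. Since $m/H\asymp n^{1-\kappa}$, there is an event $\mathcal G$, determined by the design and the targets, with $\mathbb P(\mathcal G^c)\le e^{-n^c}$. On $\mathcal G$, with $J=Z^\top\Pi Z$,

$$\|(I-\Pi)Z\|^2=o(m),\qquad\|J-J_0\|=o(m).\tag{21}$$

The $o(\cdot)$ terms are nonrandom.

**Risk on $\mathcal G$.** Let $w\in\mathcal F_\xi$, and let $\gamma$ collect its coefficients in $\mathcal K$. Put $w^\perp=w-w_\gamma$ and $\zeta_i=x_i^\top w^\perp(u_i)$. Then $\|w^\perp\|_2^2\le QR^{-2\xi}$, and

$$\hat\gamma-\gamma=-S\Delta^{-1}\gamma+SZ^\top\Pi\zeta+SZ^\top\Pi\epsilon,\qquad S=\{I+S_0(J-J_0)\}^{-1}S_0 .$$

Since $\|S_0\|\le C/m$, the factor in braces is $I+o(1)$ in operator norm on $\mathcal G$. We bound the three terms in turn.

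The blocks of $S_0\Delta^{-1}$ are $(1-\ell_k)I_P$. Hence

$$\|S\Delta^{-1}\gamma\|^2+\|w^\perp\|_2^2\le(1+o(1))\sum_{k\in\mathbb Z^d}(1-\ell_k)^2\|\gamma_k\|^2\le(1+o(1))QR^{-2\xi}.$$

The summands of $Z^\top\zeta$ are independent. They are centered, because $w^\perp$ is orthogonal to $\phi_k$ for $k\in\mathcal K$ and $x_i$ is independent of $u_i$. So $\mathbb E\|Z^\top\zeta\|^2\le CmH\|w^\perp\|_2^2$. By (21), $\|Z^\top(I-\Pi)\zeta\|^2\le o(m)\|\zeta\|^2$ on $\mathcal G$, and $\mathbb E\|\zeta\|^2\le Cm\|w^\perp\|_2^2$. Together these give

$$\mathbb E\big[\|SZ^\top\Pi\zeta\|^2\mathbf 1_{\mathcal G}\big]\le C\{H/m+o(1)\}\|w^\perp\|_2^2=o(R^{-2\xi}).$$

Given the design and the targets, the last term is centered. Its expected squared norm is

$$\operatorname{tr}(SJS)\le(1+o(1))\operatorname{tr}(S_0J_0S_0)=(1+o(1))\frac\tau m\sum_k\ell_k^2 .$$

By (5), the risk on $\mathcal G$ is therefore at most $(1+o(1))(\tau/m)\sum_k\ell_k\sim r_\kappa(m)$, uniformly over $\mathcal F_\xi$.

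**Risk off $\mathcal G$.** We always have $\|S\|\le\operatorname{tr}\Delta\le Q$ and $\|Z\|\le Cn$, so $\|\hat\gamma\|\le Cn\|y\|$. By Sobolev embedding, $\mathcal F_\xi$ is bounded in $L_\alpha$ for some $\alpha>2$, which gives $\mathbb E\|y\|^\alpha\le Cn^{\alpha/2}$. By Hölder's inequality, the risk on $\mathcal G^c$ is smaller than every power of $1/n$. This proves the risk bound in (i).

The posterior spread $\operatorname{tr}S$ is at most $(1+o(1))r_\kappa(m)$ on $\mathcal G$, and at most $Q$ otherwise. The expected posterior squared distance to $w$ is thus $O(n^{-2\xi/(2\xi+d)})$. Markov's inequality gives the contraction rate.

**The remaining claims.** Part (i) gives $e\ge f$, which is trivial where $f=0$. If the integral of $f-\mu$ equals $b$, Theorem 4 forces $\bar e=f$ almost everywhere on $(0,\kappa_*)$. Then $e(\kappa)\le\bar e(t)=f(t)$ for almost every $t<\kappa$. Letting $t\uparrow\kappa$ proves (ii) for left-continuous $f$. Finally, if $\kappa>\kappa_*$ then $M^{1/\kappa}=o(n)$, and Lemma 3(ii) gives $e(\kappa)=0$. ∎
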